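# Global Reach-Avoid-Stay Control of Fully Actuated Systems by Continuous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reach-avoid-stay specifications for fully actuated control-affine systems in a polytope of dimension $n\ge2$, with a static unsafe region and a target containing a safe ball. The aim is one locally Lipschitz controller that succeeds from every point of the open free-space component containing that ball, with no exceptional set. For finitely many convex obstacles, which may overlap, we construct a potential whose critical points all lie in the target. For a known input matrix and an unknown drift, it yields a closed-form law with one scalar state. Every trajectory remains safe, spends less than a prescribed total time outside the target, and eventually stays in it. Two further one-state controllers, which are not finite formulas, give the same guarantees. The first handles any known closed unsafe region. The second handles finitely many convex obstacles by local sensing, knowing neither the map nor the input matrix. If the drift has a known bound, a static law achieves safety and eventual stay with at most $n-1$ passages from a fixed core of the target to its exterior. In the worst case, no continuous controller can lower this number.

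## I. Introduction

A reach-avoid-stay (RAS) specification asks a system to arrive in a target without entering an unsafe region or violating its state constraints. Symbolic control [1] and Lyapunov-barrier functions [2] enforce such specifications using a model of the system. Funnel and prescribed performance control [3], [4] need much less model information and give explicit feedback laws.

Das and Jagtap [5] brought obstacle avoidance into the funnel framework. Their main result, Theorem IV.3, bends a funnel around the first convex obstacle met by a nominal trajectory, and applies to initial states inside that funnel. Further obstacles are treated by a randomized iteration, with a guarantee conditional on its termination. Spatiotemporal tubes [6]–[8] later added prescribed time, disturbances, unknown sign-definite input matrices, moving obstacles and higher-order dynamics. Funnels have also been placed around planned paths [9], [10]. Each of these controllers serves only the initial states in its own tube.

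Controllers for the whole free space face a topological difficulty: continuous feedback generally cannot make a point globally asymptotically stable among obstacles. Navigation functions [11], including prescribed-time and adaptive designs [12], [13], therefore exclude the initial states attracted to saddles. Hybrid controllers [14]–[16] recover these states by switching, for known dynamics and suitably separated obstacles.

This paper shows that RAS specifications need neither an exceptional set nor switching. The saddles cannot be removed, but the target has an interior, and they can all be moved into it. For the system class of [5], with $n\ge2$ and bounded disturbances, we prove the following on the whole free-space component of the target.

1. For finitely many convex obstacles and a known input matrix, a closed-form controller with one scalar state solves the task for every unknown drift. The total time outside the target is below a prescribed value. This is the main result, Theorem IV.1.
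2. One state also suffices for any known closed unsafe region (Theorem V.1). For finitely many convex obstacles, it suffices even when the input matrix and the map are unknown and the obstacles are sensed locally (Theorem V.2).
3. In the setting of item 1, a known drift bound allows a static, saturated law, without a prescribed time (Theorem III.5).
4. For continuous laws defined on the whole component, the state in item 1 cannot be removed. The time guarantee cannot in general be replaced by a common settling time. We also characterize the free spaces that admit a static law, and determine the worst-case number of relapses from the target (Theorem VI.1).

Several ingredients are borrowed. The repulsive potential is Khatib's [17], and the use of Morse theory for navigation is due to Koditschek and Rimon [11]. Moving all critical points into a small set is the device Fursikov and Imanuvilov used to construct Carleman weights [18]. Our gain combines dead-zone adaptation [19] with the singular gains of [4], [20]. The search in Theorem V.2 follows Nussbaum [21] and Mårtensson [22]. The relapse lower bound adapts the Lusternik–Schnirelmann argument [23]. Moving obstacles and higher-order plants are not treated here.

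## II. Preliminaries and Problem Formulation

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $a_+=\max\{a,0\}$. The interior and boundary of a set $A$ are $\operatorname{int}A$ and $\partial A$. We write $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the point $\eta$ fixed below.

### B. System Definition

Let $n\ge2$, and consider
$$\dot x=f(x)+g(x)u+w(t),\qquad u\in\mathbb R^m. \tag{1}$$
The state space $\mathbf X\subset\mathbb R^n$ is a compact convex polytope with nonempty interior, such as the hyper-rectangle used in [5].

**Assumption 1.** The maps $f$ and $g$ are locally Lipschitz, $gg^T$ is positive definite on $\mathbf X$, and $w$ is measurable and bounded.

Put
$$g^+=g^T(gg^T)^{-1},\qquad \Phi=\sup_{x\in\mathbf X,\ t\ge0}\|f(x)+w(t)\|<\infty .$$
The closed loops we design are locally Lipschitz in their states. They have unique maximal solutions, and a maximal solution that stays in a compact subset of the domain exists for all $t\ge0$ [24, Theorem 54 and Proposition C.3.6].

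### C. Problem Formulation

Let $\mathbf U\subset\mathbf X$ be a closed unsafe region and $\mathbf T\subset\mathbf X$ a compact target. Fix $\eta$ and $r>0$ such that
$$\mathbb B_{3r}\subset\mathbf T\cap(\operatorname{int}\mathbf X\setminus\mathbf U).$$
Let $F$ be the connected component of $\operatorname{int}\mathbf X\setminus\mathbf U$ containing $\eta$. We speak of *convex obstacles* when $\mathbf U$ is a finite union of compact convex sets. These may overlap, touch one another, or meet $\partial\mathbf X$.

**Problem II.1.** Given $t_c>0$, find one locally Lipschitz controller, initialized independently of $x(0)$, such that for every $x(0)\in F$:

- **(S1)** the solution exists for all $t\ge0$, stays in a compact subset of $F$, and has a bounded input;
- **(S2)** $x(t)\in\mathbf T$ for all sufficiently large $t$;
- **(S3)** the set $\{t\ge0:x(t)\notin\mathbf T\}$ has measure less than $t_c$.

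**Remark II.2.** The specification in [5] asks for safety and one visit to $\mathbf T$. Conditions (S1) and (S3) give this, with the visit before $t_c$.

If $\mathbf T$ is connected and lies in $\operatorname{int}\mathbf X\setminus\mathbf U$, then $F$ contains every interior initial state from which the task is possible. Indeed, a slight contraction toward $x(0)$ moves any safe path ending in $\mathbf T$ into $\operatorname{int}\mathbf X\setminus\mathbf U$, with its endpoint still in $F$.

A trajectory may leave the target before it finally stays. We count such departures as follows.

**Definition II.3.** Given an open set $C\subset\mathbf T$, a trajectory makes $j$ *relapses* if there are times $s_1<t_1<\dots<s_j<t_j$ with $x(s_l)\in C$ and $x(t_l)\notin\mathbf T$. A family of trajectories *has at most $q$ relapses* if, for some such $C$, every trajectory visits $C$ at arbitrarily late times and none makes $q+1$ relapses. We call $C$ the *core*.

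A family with at most $q$ relapses satisfies (S2).

## III. Controller for a Known Drift Bound

This section constructs the potential, studies curves that descend it approximately, and derives a static controller.

### A. Design of the Potential

**Definition III.1.** A *barrier* for $F$ is a function $B:F\to[0,\infty)$ with locally Lipschitz gradient such that $B(x)\to\infty$ and $\|\nabla B(x)\|\to\infty$ as $x\to\partial F$. A barrier is a *guiding potential* if all its critical points lie in $\operatorname{int}\mathbb B_r$ and all its critical values belong to $\{0,\dots,n-1\}$.

Since $F$ is bounded, the sublevel sets of $B$ and of $\|\nabla B\|$ are compact.

For convex obstacles, let $O_1,\dots,O_N$ list the obstacles and the closed half-spaces beyond the facets of $\mathbf X$. Let $d_j$ be the distance to $O_j$. For any sensing range $\varrho>0$, define
$$B(x)=\sum_{j=1}^N b(d_j(x)),\qquad b(d)=\Big(\frac1d-\frac1\varrho\Big)_+^2. \tag{2}$$

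**Lemma III.2.** *For convex obstacles, (2) is a barrier for $F$.*

*Proof.* Let $\pi_j$ be the projection onto $O_j$. It is Lipschitz, and $\nabla d_j=(x-\pi_j(x))/d_j$ on $F$. Hence $\nabla B$ is locally Lipschitz.

Let $x\to z\in\partial F$. The set $J=\{j:z\in O_j\}$ is nonempty, so $B(x)\to\infty$. For $j\in J$, convexity of $d_j$ gives $\nabla d_j(x)^T(x-z)\ge d_j(x)$. The terms with $j\notin J$ have bounded gradients near $z$. Since $b'\le0$ and $-d\,b'(d)\ge2b(d)$,
$$-\nabla B(x)^T(x-z)\ge2\sum_{j\in J}b(d_j(x))-O(\|x-z\|)\longrightarrow\infty .$$
Thus $\|\nabla B(x)\|\to\infty$. Compactness of $\partial F$ completes the proof. ∎

The next two lemmas use only that $F$ is bounded, open and connected and contains $\mathbb B_{3r}$. We need two facts from differential topology.

- **(F1)** A compact connected smooth $n$-manifold $M$ with nonempty boundary has a Morse function $\mu:M\to[0,n]$ with $\mu^{-1}(n)=\partial M$ and all critical values in $\{0,\dots,n-1\}$. This is a self-indexing function whose critical points of index $n$ have been cancelled [25, Theorems 2.5, 4.8 and 8.1, the last applied to $-\mu$].
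- **(F2)** In a connected open subset of $\mathbb R^n$, any point can be sent to any other by a diffeomorphism equal to the identity outside a compact subset [26, §4, proof of the Homogeneity Lemma].

**Lemma III.3.** *For every barrier $B$, there is a guiding potential $V=B+W$, where $W\in C^1(\mathbb R^n)$ is constant outside a compact subset of $F$.*

*Proof.* **Step 1.** Choose $\ell\ge\min B+2$ such that $\|\nabla B\|\ge1$ on $\{B\ge\ell-2\}$. Mollification and a cutoff give a function $\tilde B$ with locally Lipschitz gradient that is smooth on $\{B<\ell+1\}$, equals $B$ outside a compact set, and satisfies
$$|\tilde B-B|+\|\nabla\tilde B-\nabla B\|\le\tfrac12 .$$
It has no critical point in $\{\tilde B\ge\ell-1\}$. Therefore $M=\{\tilde B\le\ell\}$ is a compact smooth manifold with nonempty boundary. The flow of $-\nabla\tilde B/\|\nabla\tilde B\|^2$ retracts $F$ onto $M$, so $M$ is connected.

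**Step 2.** Take $\mu$ from (F1). On $\partial M$, both $\nabla\mu$ and $\nabla\tilde B$ are nonzero outward normals. Hence $\nabla\mu^T\nabla\tilde B>0$ on a collar $\{\ell-2\epsilon\le\tilde B\le\ell\}$, with $0<\epsilon<1/2$.

Let $\beta$ be smooth and nondecreasing, equal to $0$ below $\ell-2\epsilon$ and to $1$ above $\ell-\epsilon$. Put
$$H=\tilde B-\ell+n+1,\qquad V_0=(1-\beta(\tilde B))\,\mu+\beta(\tilde B)\,H,$$
with $V_0=H$ outside $M$. On the collar, $H\ge n\ge\mu$, and so
$$\nabla V_0^T\nabla\tilde B=(1-\beta)\nabla\mu^T\nabla\tilde B+\big(\beta+(H-\mu)\beta'\big)\|\nabla\tilde B\|^2>0 .$$
Thus $V_0\ge0$ has the same finitely many critical points, and the same critical values, as $\mu$.

**Step 3.** Since $n\ge2$, deleting finitely many points leaves $F$ connected. By (F2), we can therefore move one critical point into $\operatorname{int}\mathbb B_r$ while fixing the others. Repeating this gives a compactly supported diffeomorphism $\varphi$ of $F$ that moves all of them there.

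The function $V=V_0\circ\varphi^{-1}$ is a guiding potential. Outside a compact subset of $F$, we have $V-B=n+1-\ell$. Extend $W=V-B$ by this constant. ∎

### B. Descending Curves

Near a critical point, the drift can raise $V$ and eject the state from the target. The next lemma limits how often this can happen.

**Lemma III.4.** *Let $V$ be a guiding potential and $\theta\in(0,1]$. There is $a>0$ such that the open set $C=\{\|\nabla V\|<a\}$ lies in $\mathbb B_r$ and has the following property. Let $x$ be a locally absolutely continuous curve in $F$, defined on an interval starting at $t_0$, with*
$$\nabla V(x)^T\dot x\le-\theta\,\|\nabla V(x)\|\,\|\dot x\|\quad\text{for almost every $t$ with }x(t)\notin C. \tag{3}$$
*Then:*

1. *$V(x(t))\le\max\{V(x(t_0)),n\}$ throughout;*
2. *the curve passes from $C$ to the complement of $\mathbb B_{2r}$ at most $n-1$ times;*
3. *with $E=\{t:x(t)\notin\mathbb B_{2r}\}$,*
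$$\int_E\|\nabla V(x)\|\,\|\dot x\|\,dt\le\frac n\theta\big(V(x(t_0))+n\big). \tag{4}$$

*Proof.* Put
$$a_0=\inf_{F\setminus\operatorname{int}\mathbb B_r}\|\nabla V\|>0,\qquad \sigma=\tfrac14\min\{1,\theta a_0r\}.$$
As $a\downarrow0$, the compact sets $\{\|\nabla V\|\le a\}$ decrease to the critical set. We can therefore choose $a\in(0,a_0)$ with
$$V(C)\subset\bigcup_{i=0}^{n-1}(i-\sigma,i+\sigma).$$
The inequality $a<a_0$ gives $C\subset\operatorname{int}\mathbb B_r$.

**Step 1.** Call a level $\ell$ *one-way* if some interval $(\ell,\ell+\epsilon)$ misses $V(C)$. By (3), $V(x(t))$ cannot increase while it lies in that interval. So once $V(x(t))\le\ell$, this inequality persists. All levels $\ell\ge n$ are one-way, which proves part 1. The levels $i+\sigma$ and $i-2\sigma$ are also one-way.

**Step 2.** Suppose that the curve visits $C$ at a point with $|V-i|<\sigma$ and later leaves $\mathbb B_{2r}$. From that visit on, $V\le i+\sigma$.

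In leaving, the curve traverses an arc of length at least $r$ in the shell $\{r\le\|x-\eta\|\le2r\}$. By (3), this lowers $V$ by at least $\theta a_0r\ge4\sigma$, to at most $i-3\sigma$. Since $V\ge0$, we have $i\ge1$. Moreover, $V\le i-2\sigma$ from then on, so every later visit to $C$ has a smaller $i$. Only the values $i=1,\dots,n-1$ can precede a departure, which proves part 2.

**Step 3.** Two different components of $\{t:x(t)\notin C\}$ are separated by a visit to $C$. By part 2, at most $n$ components meet $E$. On each of them, integrating (3) and using part 1 and $V\ge0$ gives
$$\theta\int\|\nabla V\|\,\|\dot x\|\,dt\le V(x(t_0))+n .$$
Summing proves (4). ∎

We will repeatedly use one elementary estimate. If $K>0$ and
$$\dot x=-K(\nabla V+p),\qquad \|p\|\le\tfrac12\|\nabla V\|, \tag{5}$$
then $\nabla V^T\dot x\le-\frac K2\|\nabla V\|^2$ and $\|\dot x\|\le\frac{3K}2\|\nabla V\|$. Hence the inequality in (3) holds with $\theta=1/3$, and
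$$\|\nabla V\|\,\|\dot x\|\ge\tfrac K2\|\nabla V\|^2. \tag{6}$$

### C. Controller Design

By the Weierstrass theorem in $C^1$, gradients of polynomials approximate $\nabla W$ uniformly on $\mathbf X$. The controller can therefore use
$$\hat V=B+P,\qquad P\text{ a polynomial}. \tag{7}$$

**Theorem III.5.** *Let $B$ be a barrier for $F$, for example (2), and let $0\le\bar\Phi<\bar u$. There are a polynomial $P$ and a number $a>0$ for which the static law*
$$u=-\bar u\,g^+(x)\frac{\nabla\hat V(x)}{\max\{\|\nabla\hat V(x)\|,\ a/2\}} \tag{8}$$
*has the following properties. For every system satisfying Assumption 1 with $\Phi\le\bar\Phi$, and every $x(0)\in F$, it achieves (S1) and (S2) with $\|g(x)u\|\le\bar u$. The family of all these trajectories has at most $n-1$ relapses.*

*Proof.* Put $\kappa=(\bar u-\bar\Phi)/(2\bar u)\in(0,1/2]$. Take $V=B+W$ from Lemma III.3, and take $a,C$ from Lemma III.4 with $\theta=\kappa/2$. Choose $P$ with $\|\nabla P-\nabla W\|\le\kappa a/2$ on $\mathbf X$.

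Outside $C$, we have $\|\nabla\hat V\|\ge a/2$. The unit vectors along $\nabla\hat V$ and $\nabla V$ differ there by at most $2\|\nabla\hat V-\nabla V\|/\|\nabla V\|\le\kappa$. Consequently,
$$\dot x=-\bar u\frac{\nabla V}{\|\nabla V\|}+p,\qquad \|p\|\le\bar\Phi+\kappa\bar u=(1-\kappa)\bar u .$$
This gives $\dot V\le-\kappa\bar u\|\nabla V\|$ and $\|\dot x\|\le2\bar u$ outside $C$, so (3) holds.

Part 1 of Lemma III.4 confines the solution to a compact set, which proves (S1). Outside $C$, we have $\dot V\le-\kappa\bar ua$. Since $V\ge0$, the trajectory visits $C$ at arbitrarily late times. Part 2 gives the relapse bound, and (S2) follows. ∎

**Remark III.6.** The condition $\bar\Phi<\bar u$ is sharp. If $\bar\Phi\ge\bar u$, an admissible disturbance can cancel $g(x)u$ and hold the state still.

## IV. Extension to Unknown Drift and Prescribed Time

We now drop the known bound on the drift. The funnel constraint is imposed on one scalar, a clock that runs while the state is away from the target. The design has three stages.

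**Stage I.** Choose a barrier $B$, using (2) for convex obstacles. Take $V=B+W$ from Lemma III.3, and take $a,C$ from Lemma III.4 with $\theta=1/3$.

**Stage II.** Choose a polynomial $P$ with $\|\nabla P-\nabla W\|\le a/4$ on $\mathbf X$.

**Stage III.** Define
$$\chi(x)=\min\big\{1,\ (\|x-\eta\|/r-2)_+\big\}.$$
This function vanishes on $\mathbb B_{2r}$ and equals $1$ outside $\mathbb B_{3r}$.

None of these stages uses the system or its initial state.

**Theorem IV.1.** *Suppose that $F$ has a barrier, as it does for convex obstacles. For any $k,t_c>0$, the controller*
$$u=-\frac{k}{t_c-\tau}\,g^+(x)\big(\nabla B(x)+\nabla P(x)\big),\qquad \dot\tau=\chi(x),\quad\tau(0)=0, \tag{9}$$
*achieves (S1)–(S3) for every system satisfying Assumption 1 and every $x(0)\in F$.*

*Proof.* We first show that the clock stays away from $t_c$, then that the state stays away from $\partial F$, and finally that the target conditions hold. Consider the maximal solution in $F\times(-\infty,t_c)$, and write $K=k/(t_c-\tau)$. The closed loop is
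$$\dot x=-K(\nabla V+p),\qquad \|p\|\le a/4+\Phi/K. \tag{10}$$

**Step 1.** Suppose that $\sup\tau=t_c$. Since $\tau$ is nondecreasing, $K\ge4\Phi/a$ from some time $t_0$ on. Then (5) holds whenever $x\notin C$, so Lemma III.4 applies from $t_0$.

We have $\chi(x(t))\le1$, with $\chi(x(t))=0$ for $t\notin E$. Using (4) and (6),
$$3n\big(V(x(t_0))+n\big)\ \ge\ \frac{a^2}2\int K\chi(x)\,dt\ =\ \frac{a^2}2\int_{\tau(t_0)}^{t_c}\frac{k\,d\tau}{t_c-\tau}\ =\ \infty .$$
This is a contradiction. Hence $\tau^*:=\sup\tau<t_c$.

**Step 2.** Since $K\ge k/t_c$, equation (10) gives $\dot V\le0$ outside the compact set
$$Z=\{x\in F:\|\nabla V(x)\|\le a/4+\Phi t_c/k\}.$$
Therefore $V(x(t))\le\max\{V(x(0)),\max_ZV\}$. The pair $(x,\tau)$ stays in a compact subset of its domain, so the solution is global and $u$ is bounded. This proves (S1).

**Step 3.** Since $\chi=1$ outside $\mathbf T$, the total time spent there is at most
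$$\int_0^\infty\chi(x(t))\,dt=\tau^*<t_c .$$
This proves (S3). By (S1), $\dot x$ is bounded, so $t\mapsto\chi(x(t))$ is Lipschitz. It is also nonnegative and integrable, and hence tends to zero. Thus $x(t)\in\mathbb B_{3r}\subset\mathbf T$ for all large $t$, which proves (S2). ∎

**Remark IV.2.** With (2), the law (9) is a finite formula in $x$, $\tau$ and the nearest points of the obstacles and walls. The polynomial is chosen once per environment and target. We give no bound on its degree. The input bound in (S1) depends on the system and on $x(0)$.

## V. Extension to General and Unknown Unsafe Sets

The controllers in this section use a clock $s\ge0$. We call $s\in[i,i+1)$ *phase $i$*. The field used in phase $i$ is multiplied by $\sin^2(\pi s)$, which makes the resulting law locally Lipschitz across phases.

### A. Arbitrary Closed Unsafe Regions

**Theorem V.1.** *Let $\mathbf U$ be any closed unsafe region, and let $t_c>0$. There is a locally Lipschitz map $Y$, depending only on $F,\eta,r,t_c$, such that*
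$$u=g^+(x)Y(x,s),\qquad \dot s=\frac{(1+s)^2}{t_c}\chi(x),\quad s(0)=0, \tag{11}$$
*achieves (S1)–(S3) for every system satisfying Assumption 1 and every $x(0)\in F$.*

*Proof.* **Step 1.** Choose a smooth function $h$ on $F$ that tends to infinity at $\partial F$. By Sard's theorem, choose regular values $\ell_0<\ell_1<\cdots\to\infty$ with $\ell_0>\max_{\mathbb B_{3r}}h$. Let $F_i$ be the component of $\{h<\ell_i\}$ containing $\eta$. These sets exhaust $F$.

The function $B_i=1/(\ell_i-h)$ is a barrier for $F_i$. Lemmas III.3 and III.4, with $\theta=1/3$, give $V_i$, $a_i$ and $C_i$.

Choose a regular value $\ell_i'<\ell_i$ that exceeds $\max_{\mathbb B_{3r}}h$ and, if $i\ge1$, exceeds $\ell_{i-1}$. Take it so close to $\ell_i$ that $\nabla V_i=\nabla B_i$ on $F_i\cap\{h\ge\ell_i'\}$. The sets
$$D_i=F_i\cap\{h\le\ell_i'\}$$
are compact, increasing, and exhaust $F$. Also, $h=\ell_i'$ on $\partial D_i$.

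Let $Y_i=-\phi_i\nabla V_i$, extended by zero, where $\phi_i$ is a smooth cutoff with compact support in $F_i$ that equals $1$ on $D_i$. Let $Y_*=-\psi(h)\nabla h$, where $\psi$ is smooth and $\psi(\ell_i')\|\nabla h\|\ge i$ on $\partial D_i$ for every $i$. Define
$$Y(x,s)=Y_*(x)+k_i\sin^2(\pi s)\,Y_i(x),\qquad i=\lfloor s\rfloor,$$
with each $k_i$ so large that
$$i+\max_{D_i}\|Y_*\|\le\frac{k_ia_i}4,\qquad \frac{(i+2)^2}{t_c}\cdot\frac{12n\,(\max_{D_i}V_i+n)}{k_ia_i^2}<\frac12 . \tag{12}$$

**Step 2.** Given the system and $x(0)$, choose $j>\Phi$ with $x(0)\in\operatorname{int}D_j$. On $\partial D_j$, the fields $Y_i$ with $i<j$ vanish, and $Y_j$ points along $-\nabla h$. For $s\le j+1$, we therefore have
$$\nabla h^TY+\Phi\|\nabla h\|\le(\Phi-j)\|\nabla h\|<0\quad\text{on }\partial D_j .$$
By compactness, the left side is also negative near $\partial D_j$. So $x$ stays in $D_j$ while $s\le j+1$.

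**Step 3.** Suppose that $s$ traverses $[j+\frac14,j+\frac34]$. During this interval, $K=k_j\sin^2(\pi s)\ge k_j/2$. The first inequality in (12) gives (5) for $V_j$ outside $C_j$. By (4) and (6), the time spent outside $\mathbb B_{2r}$ during the interval is at most
$$\frac{12n\,(\max_{D_j}V_j+n)}{k_ja_j^2}.$$
The second inequality in (12) then shows that $s$ increases by less than $1/2$, a contradiction.

Thus $s$ is bounded and $x$ stays in $D_j$, which proves (S1). Finally,
$$\int_0^\infty\chi(x)\,dt\le t_c\Big(1-\frac1{1+\sup s}\Big)<t_c. \tag{13}$$
Step 3 of the proof of Theorem IV.1 now gives (S2) and (S3). ∎

### B. Unknown Map and Unknown Input Matrix

Suppose now that the controller can read only $x$ and $\nabla B(x)$. For the barrier (2), this requires the nearest points of the obstacles and walls within the range $\varrho$, which may be arbitrarily small.

Fix a sequence of pairs, indexed by $i\ge0$. Each pair consists of an $m\times n$ matrix and an $n$-vector whose entries are polynomials in $x$ with rational coefficients. Let every such pair occur infinitely often. Define $(\Gamma_i,Q_i)$ by clipping the entries of the $i$th pair to $[-i,i]$. With $k_i=(i!)^4$, consider
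$$\begin{aligned}
u&=-k_i\sin^2(\pi s)\,\Gamma_i(x)\big(\nabla B(x)+Q_i(x)\big),& i&=\lfloor s\rfloor,\\
\dot s&=\frac{(1+s)^2}{t_c}\,\chi(x)\big(1+\|\nabla B(x)\|^2\big),& s(0)&=0 .
\end{aligned} \tag{14}$$
As a function of its measurements, this controller depends only on $n,m,\eta,r$ and $t_c$.

**Theorem V.2.** *Controller (14) achieves (S1)–(S3) for every $F$ with a barrier $B$, every system satisfying Assumption 1, and every $x(0)\in F$. In particular, it does so for all convex obstacles, with $B$ given by (2).*

*Proof.* Take $V=B+W$, $a$ and $C$ as in Stage I. They are used only in the analysis. The constants $c_1,c_2,\dots$ may depend on the instance and on $x(0)$, but not on $i$ or $t$.

**Step 1.** In phase $i$, clipping gives
$$\|\dot x\|\le c_1k_i(1+i)^2(1+\|\nabla B\|).$$
Since $\nabla W$ is bounded and $\chi=1$ outside $\mathbb B_{3r}$, it follows that $\dot V\le c_2k_i\dot s$ there. Integrate from the last visit to $\mathbb B_{3r}$, or from time zero if there was none. This gives
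$$V(x(t))\le c_3+c_2\int_0^{s(t)}k_{\lfloor\sigma\rfloor}\,d\sigma. \tag{15}$$

**Step 2.** By the Weierstrass theorem applied to $g^+$ and $\nabla W$, some rational polynomial pair $(\Gamma,Q)$ satisfies
$$\|g\Gamma-I\|\le\tfrac1{16},\qquad \|Q-\nabla W\|\le\tfrac a{16}\quad\text{on }\mathbf X .$$
Call a phase $i\ge1$ *good* if $(\Gamma_i,Q_i)=(\Gamma,Q)$ on $\mathbf X$. The pair is bounded on $\mathbf X$, so there are infinitely many good phases. In a good phase, and outside $C$,
$$\dot x=-k_i\sin^2(\pi s)(\nabla V+p)+f+w,\qquad \|p\|\le\big(\tfrac1{16}\cdot\tfrac{17}{16}+\tfrac1{16}\big)\|\nabla V\|\le\tfrac14\|\nabla V\| . \tag{16}$$
The control term does not increase $V$. Hence $\dot V\le\Phi\|\nabla V\|\le c_4\dot s$ outside $\mathbb B_{3r}$. Applying (15) at the start of the phase, and integrating as in Step 1, we obtain
$$V(x(t))+n\le c_5\,i\,k_{i-1}\quad\text{throughout a good phase }i. \tag{17}$$

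**Step 3.** Suppose that $s$ is unbounded on the maximal interval of existence. Take a good phase with $k_i\ge8\Phi/a$, and consider the time interval in which $s$ traverses $[i+\frac14,i+\frac34]$.

On this interval, $K=k_i\sin^2(\pi s)\ge k_i/2$, so (16) gives (5) outside $C$. Also, $1+\|\nabla B\|^2\le c_6\|\nabla V\|^2$ outside $C$, because $\|\nabla V\|\ge a$ there and $\nabla W$ is bounded. Apply Lemma III.4 on this interval. By (6), (4) and (17),
$$\frac12=\int\dot s\,dt\le\frac{c_6(i+2)^2}{t_c}\int_E\|\nabla V\|^2dt\le c_7\frac{(i+2)^2\,i\,k_{i-1}}{k_i}=c_7\frac{(i+2)^2}{i^3}.$$
This fails for large good $i$.

Thus $s$ is bounded. By (15), $V(x(t))$ is bounded, which proves (S1). Inequality (13) also holds for (14), and it gives (S2) and (S3) as before. ∎

**Remark V.3.** Theorem V.2 shows how little information the task requires. Its gains grow too quickly for it to be a practical design.

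## VI. Limits of Continuous Feedback

This section shows which features of the preceding results are necessary. The Lusternik–Schnirelmann category $\operatorname{cat}F$ is the least $q$ such that $q+1$ open sets, each contractible within $F$, cover $F$. A retract of a space has no larger category than the space, and the $d$-dimensional torus has category $d$ [23, Chapter 1].

**Theorem VI.1.** *Let $\mathbf T\subset F$ be compact and convex, and consider $\dot x=f(x)+u$.*

*(a) For every continuous law $u(x,t)$ on $F\times[0,\infty)$ and every $x(0)\in F\setminus\mathbf T$, some affine drift prevents all solutions from reaching $\mathbf T$ by time $t_c$.*

*(b) For $f=0$, a locally Lipschitz static law achieving (S1) and (S2) on all of $F$ exists if and only if $F$ has a barrier.*

*In (c) and (d), let $x(t;y)\in F$ be any jointly continuous family of trajectories, for $t\ge0$ and $y\in F$, with $x(0;y)=y$.*

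*(c) If the family has at most $q$ relapses, then $q\ge\operatorname{cat}F$. For every $n\ge2$, there are convex obstacles with $\operatorname{cat}F\ge n-1$.*

*(d) If $F$ is not contractible, there is a compact set $D\subset F$ such that, for every $t$, some $y\in D$ has $x(t;y)\notin\mathbf T$.*

*Proof.* **(a)** Take a closed ball of radius $\rho$ about $x(0)$ inside $F\setminus\mathbf T$. Let $u_{\max}$ bound $\|u\|$ on this ball for $t\le t_c$. With the drift $f(x)=-(u_{\max}+1)(x-x(0))/\rho$, no solution leaves the ball by time $t_c$.

**(b)** Sufficiency follows from Theorem III.5. For necessity, let $\varphi_t$ be the closed-loop flow, and let $D\subset F$ be a compact neighborhood of $\mathbf T$.

Every trajectory is in $\operatorname{int}D$ at some time $t\ge1$. By continuity, these times can be bounded uniformly over any compact set of initial states. Let $t_D$ be such a bound for $D$. Then
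$$D^+=\bigcup_{0\le t\le t_D}\varphi_t(D)$$
is compact and forward invariant, and it absorbs every compact subset of $F$. Hence $A=\bigcap_{t\ge0}\varphi_t(D^+)$ is compact, invariant, and attracts compact sets uniformly. It is therefore asymptotically stable with basin $F$.

The converse Lyapunov theorem [27], [28] provides a smooth $h\ge0$ on this basin that vanishes exactly on $A$, tends to infinity at $\partial F$, and has negative derivative along the flow outside $A$. In particular, $\nabla h\ne0$ outside $A$. Choose a smooth increasing function $\psi\ge0$ on $[0,\infty)$ with
$$\psi'(\ell)\ge\frac{\ell}{\min_{1\le h\le\ell}\|\nabla h\|}\qquad(\ell\ge1).$$
Then $\psi\circ h$ is a barrier.

**(c)** Let $C$ be the core. Let $A_j$ be the set of initial states whose trajectories make $j$ but not $j+1$ relapses. The sets $A_0,\dots,A_q$ cover $F$.

For $y\in A_j$, choose times witnessing $j$ relapses, and a later time $t_y$ with $x(t_y;y)\in C$. These are open conditions, so they hold on an open neighborhood $\Omega_y$ of $y$. If $z\in A_j\cap\Omega_y$, no further relapse is possible. Thus $x(t;z)\in\mathbf T$ for all $t\ge t_y$.

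Average the numbers $t_y$ with a partition of unity subordinate to the sets $\Omega_y$. This gives a continuous function $t(\cdot)$ on $\Omega=\bigcup_{y\in A_j}\Omega_y$. For each $z$, the value $t(z)$ is at least one of the $t_y$ with $z\in\Omega_y$. Hence $x(t(z);z)\in\mathbf T$ for $z\in A_j$.

Let $\mathbf T'\subset F$ be an open convex neighborhood of $\mathbf T$. The open set
$$\{z\in\Omega:x(t(z);z)\in\mathbf T'\}$$
contains $A_j$. It contracts within $F$, first along the trajectories and then linearly in $\mathbf T'$. Therefore $\operatorname{cat}F\le q$.

For the example, embed an $(n-1)$-dimensional torus $\Sigma$ smoothly in $\operatorname{int}\mathbf X$, with an open tubular neighborhood $\mathcal N$. Cover the compact set $\mathbf X\setminus\mathcal N$ by finitely many closed balls that miss $\Sigma$. Take their intersections with $\mathbf X$ as the obstacles, and a small ball centered on $\Sigma$ as the target. Then $\Sigma\subset F\subset\mathcal N$, so $\Sigma$ is a retract of $F$ and $\operatorname{cat}F\ge n-1$.

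**(d)** By Whitehead's theorem, some map from a sphere into $F$ is not null-homotopic. Let $D$ be its image. If $x(t;D)\subset\mathbf T$ for some $t$, the trajectories would deform this map into a convex set, a contradiction. ∎

Part (a) shows that one controller state is the minimum in Theorems IV.1, V.1 and V.2. Memoryless funnel laws escape this argument because they are singular at the funnel boundary. Parts (b) and (c) show that the geometric hypothesis and the worst-case relapse bound of Theorem III.5 are sharp. Part (d) explains why (S3) bounds the total time outside the target instead of the settling time.

## VII. An Explicit Example

Consider a ball obstacle inside a spherical wall, in any dimension $n\ge2$:
$$F=\{1<\|x\|<3\},\qquad \eta=(2,0,\dots,0),\qquad \mathbf T=\mathbb B_{3r},\quad 0<r<\tfrac13 .$$
For $1-r^2/8<\lambda<1$, define
$$V(x)=\frac1{(\|x\|-1)(3-\|x\|)}-\frac12+\frac{\sqrt{1-\lambda^2}}2\,\frac{x_2}{\|x\|-\lambda x_1}.$$

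The first term is radial and is critical only at $\|x\|=2$. The last term depends only on the direction of $x$, so the two gradients are orthogonal. On the unit sphere, the level sets of the last term are sections by the hyperplanes $x_2=c(1-\lambda x_1)$. These are tangent to the sphere exactly when $c=\pm(1-\lambda^2)^{-1/2}$.

The only critical points of $V$ are therefore
$$2\big(\lambda,\pm\sqrt{1-\lambda^2},0,\dots,0\big),$$
with values $1$ and $0$. Both lie at distance $\sqrt{8(1-\lambda)}<r$ from $\eta$. Thus $V$ is a guiding potential, and we may take $B=V$ and $W=P=0$ in Theorem IV.1.

In the plane, the nominal motion turns in the same direction at all angles outside a narrow sector through the target. No stagnation point remains behind the obstacle.

## VIII. Conclusion

For fully actuated systems and targets containing a safe ball, one continuous controller can enforce a reach-avoid-stay specification on the entire free-space component of that ball. Placing all critical points in the target removes the exceptional initial states. A scalar clock then handles an unknown drift and bounds the total time outside the target. The law is in closed form for known convex obstacles and a known input matrix, and one state still suffices in the two extensions of Section V. Bounds on the degree of the polynomial, and extensions to moving obstacles and higher-order plants, are left open.
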